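\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\F{\mathbb F}
\def\A{\mathcal A}
\def\cQ{\mathcal Q}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\one{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Record rules in MFGs of optimal stopping]{Record Rules and the Zero-Temperature Limit\\ in Mean-Field Games of Optimal Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

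\begin{document}

\begin{abstract}
The equilibrium flow of a mean-field game of optimal stopping can in general be generated by many randomized strategies. We determine which one is selected by the entropy regularization of Dianetti, Dumitrescu, Ferrari and Xu. For a continuous strong Markov state, every attainable joint law of stopping time and stopped state is generated by exactly one \emph{record rule}: the player stops only when a fixed function of time and state is at its running maximum, and this maximum is the conditional probability of having stopped. Among the strategies with that law, the record rule maximizes all concave entropies simultaneously. It depends on the law in a Lipschitz way for the total variation norm, and every regularized equilibrium is such a rule. If the game is Lasry--Lions monotone, satisfies a mild continuity condition and has a unique equilibrium flow, the regularized equilibria converge strongly to the record rule of that flow as the temperature vanishes. The limit is therefore the same for every entropy. This also holds locally near an evolutionarily stable flow of a continuous game, and it can fail when the flow is not unique. For diffusions with constant invertible volatility, every strong limit of regularized equilibria is a record rule, whatever the interaction.
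\end{abstract}
\maketitle

\noindent\textbf{Keywords}: Mean-field game of optimal stopping, entropy regularization, equilibrium selection, randomized stopping times, convex order, running maximum.

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 60G40, 60E15, 93E20.

\section{Introduction}

In a mean-field game of optimal stopping (OS-MFG), each member of a large population decides when to leave, and the rewards depend on the distribution of those who remain and of those who have left. Such games were introduced in \cite{Bertucci,CDL,Nutz}. At equilibrium the players may be indifferent between stopping and continuing on a whole region of the state space, and consistency then requires that only some of them stop. The analytic approach of \cite{Bertucci} and the linear programming approach of \cite{BDT} describe these mixed equilibria through their \emph{flow}, that is, through the distribution of the surviving players. Strict monotonicity of the rewards makes the flow unique. It does not determine what a player does: many randomized stopping times may generate the same flow, and all of them are then equilibria.

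This indeterminacy matters for learning, because a learning algorithm returns a strategy. Dianetti, Dumitrescu, Ferrari and Xu \cite{DDFX} describe a strategy by the conditional probability $\xi_t$ of having stopped by time $t$, and add the term $\lambda\E\int_0^T\cE(\xi_t)dt$ to the payoff. Here $\lambda>0$ is a temperature and $\cE$ is a strictly concave entropy chosen by the designer of the algorithm. They ask whether the equilibria are stable as $\lambda\downarrow0$ \cite[Remark 2.6]{DDFX}. They prove weak convergence along subsequences, and weak convergence of the whole family when the game is monotone and best responses at $\lambda=0$ are unique \cite[Theorem 3.10]{DDFX}. The last hypothesis excludes mixed equilibria. It therefore remains to find out which strategy is obtained when the equilibrium is mixed, and whether that strategy reflects the game or only the choice of $\cE$.

\medskip
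\textbf{Our contributions.} We answer both questions by means of one class of strategies. We call $\xi$ a \emph{record rule} if, for some function $\ell$,
\begin{equation}\label{intro}
\xi_t=\sup_{s\le t}\ell(s,X_s)
\end{equation}
and $\xi$ increases only when $\ell(t,X_t)$ equals this supremum. A player who follows it draws a uniform variable $U$ once and stops when $\ell(t,X_t)$ first exceeds $U$.

The main structural result, Theorem \ref{thm:record}, holds for every strong Markov process $X$ with continuous paths in a Polish space. Each attainable law $\mu$ of $(\tau,X_\tau)$ is generated by exactly one record rule $\xi[\mu]$. Among the strategies generating $\mu$, this rule is the smallest in convex order, at every time and conditionally on the current state. It thus maximizes all entropies at once, including entropies that depend on time and state. Moreover,
\begin{equation}\label{intro2}
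\sup_{t\le T}\E\big|\xi[\mu]_t-\xi[\mu']_t\big|\le\|\mu-\mu'\|_{TV}.
\end{equation}

At positive temperature, every equilibrium of every game is a record rule (Theorem \ref{thm:positive}). The equilibrium strategy is therefore determined by the state dynamics and the aggregate law of exits, without knowledge of the rewards, the temperature or the entropy, and \eqref{intro2} quantifies this with a constant that depends on none of them. Conversely, for a Lipschitz entropy, the record rule of any equilibrium flow of the original game is an exact equilibrium at every temperature $\lambda$, after an explicit correction of order $\lambda$ to the terminal reward.

We then identify the limit as $\lambda\downarrow0$. Suppose that the game is monotone, satisfies a mild continuity condition, and has a unique equilibrium flow, with exit law $\mu^\star$. Then the regularized equilibria converge strongly to $\xi[\mu^\star]$ \emph{for every entropy} (Theorem \ref{thm:monotone}). Best responses need not be unique, and local couplings and common noise are allowed. The same conclusion holds locally near an evolutionarily stable flow of a continuous game (Theorem \ref{thm:local}). Under a time-reversal condition on $X$, which we verify for diffusions with constant invertible volatility, record rules are the only possible strong limits in an arbitrary game (Theorem \ref{thm:closed}). Under the hypotheses of Theorem \ref{thm:monotone}, with Lipschitz interaction and a strongly concave entropy, the fictitious play algorithm of \cite{DDFX} at a suitably small temperature also converges to $\xi[\mu^\star]$ (Theorem \ref{thm:FP}).

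The selected strategy is in general not the memoryless one that stops at a state-dependent rate (Example \ref{ex:rate}). When the equilibrium flow is not unique, the limit can depend on the entropy (Example \ref{ex:sharp}). We do not obtain a rate of convergence, and we make no claim about merely weak limits in games that satisfy neither stability condition.

\medskip
\textbf{Related literature.} The companion paper \cite{DDFX2} proves that the regularized best-response map is Lipschitz with a constant of order $1/\lambda$, and obtains rates for fictitious play at a fixed temperature. Randomized equilibria of the unregularized game are characterized by forward--backward systems in \cite{CDD}, and vanishing entropy in switching games is studied in \cite{LWY}. That a vanishing strictly concave perturbation of a monotone problem selects the solution maximizing the perturbation is the classical Tikhonov principle \cite{Browder}; see \cite{BEVZ} for a mean-field version. We use it in Lemma \ref{lem:select}. By itself it yields an implicit limit that depends on the perturbation. Sokolov \cite{Sokolov} also optimizes over strategies with a given law of $(\tau,X_\tau)$, for a relative entropy criterion, and finds a Markovian stopping intensity. The two kinds of entropy thus select different strategies.

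Record rules have three close relatives. First, running suprema solve concave singular control problems through the representation theorem of Bank and El Karoui \cite{BEK}. It is therefore to be expected that regularized best responses have the form \eqref{intro}, and formula \eqref{G} is a representation of their type; see also \cite{KS} on inverse stopping problems. There the index is computed from the rewards, whereas here it is computed from the flow. Second, after a formal reversal of time, our representation of $\E[\xi_t\mid X_t]$ becomes the max-plus decomposition of a supermartingale, studied by El Karoui and Meziou \cite{EKM} and by F\"ollmer and Knispel \cite{FK}. The link of that decomposition with convex order is due to \cite{EKM}. Third, our construction fills the target law as early as possible. This idea goes back to Rost \cite{Rost}. It underlies the shadow couplings of Beiglb\"ock and Juillet \cite{BJ}, and Br\"uckerhoff and Huesmann \cite{BH} relate shadows to barriers for one-dimensional Brownian motion. The record rule can be viewed as a space-time analogue of the sunset coupling of \cite{BJ}. Our proof of Theorem \ref{thm:record} does not rely on these results. It runs forward in time and needs no densities, ellipticity or dual process.

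\medskip
\textbf{Organization of the paper.} Section \ref{sec:model} introduces the game and record rules. Section \ref{sec:record} proves the structural result and its consequences at positive temperature. Section \ref{sec:zero} treats the zero-temperature limit and Section \ref{sec:FP} treats fictitious play. Appendix \ref{app} expresses the law of the record rule through an obstacle problem.

\subsection{General notation}
Fix $T>0$ and a Polish space $E$, and let $S:=[0,T]\times E$. We write $\la\varphi,\nu\ra:=\int\varphi\,d\nu$. For a signed measure, $\nu^+$ is its positive part and $\|\nu\|_{TV}$ is the total mass of $|\nu|$. We denote by $d$ the bounded Lipschitz distance between probability measures on $S$. It metrizes weak convergence and is induced by a norm. The norm of $L^2(\Omega\times[0,T])$ is $\|\cdot\|_2$, and weak and strong convergence of processes refer to this space.

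\section{The game, its regularization and record rules}\label{sec:model}

\subsection{Preliminaries and assumptions}
Let $(\Omega,\mathcal F,\F,\P)$ satisfy the usual conditions, with $\mathcal F_T$ countably generated up to null sets. The following is assumed throughout.

\begin{assumption}\label{ass:X}
The process $X$ is $E$-valued and adapted, has continuous paths, and is strong Markov with respect to $\F$. Its transitions are given by a Borel Markov family $(\P_{s,x})_{(s,x)\in S}$ of laws on continuous paths with $\P_{s,x}(X_s=x)=1$.
\end{assumption}

This covers the setting of \cite{DDFX}, where $X$ solves a possibly degenerate stochastic differential equation with Lipschitz coefficients and $\F$ is generated by $X_0$ and the Brownian motion. We write $Z_t:=(t,X_t)$ and let $p_t$ be the law of $X_t$.

Let $\A$ be the set of adapted, nondecreasing, c\`adl\`ag processes $\xi$ with $\xi_{0-}=0$ and $\xi_T=1$. Given a uniform variable $U$ independent of $\mathcal F_T$, the strategy $\xi\in\A$ is implemented by $\tau^\xi:=\inf\{t:\xi_t>U\}\wedge T$. Its \emph{flow} and its \emph{exit law} are
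\[
m^\xi_t(A):=\E[\one_A(X_t)(1-\xi_t)],\qquad
\mu^\xi(B):=\E\int_{[0,T]}\one_B(Z_t)\,d\xi_t .
\]
Thus $\mu^\xi$ is the law of $(\tau^\xi,X_{\tau^\xi})$. We define $\mu^\zeta$ in the same way for any bounded, adapted, nondecreasing, c\`adl\`ag $\zeta$ with $\zeta_{0-}=0$. Let $\cQ:=\{\mu^\xi:\xi\in\A\}$. By Fubini's theorem,
\begin{equation}\label{tau}
\E|\tau^\xi-\tau^\zeta|=\E\int_0^T|\xi_t-\zeta_t|\,dt,\qquad \xi,\zeta\in\A .
\end{equation}
Hence strong convergence of strategies means convergence in $L^1$ of the stopping times.

\subsection{The MFG of optimal stopping and entropy regularization}
The flow and the exit law determine each other (Lemma \ref{lem:markov}), so we describe the population by $\mu\in\cQ$ alone. A \emph{game} assigns to each $\mu\in\cQ$ two Borel functions $f(\cdot,\mu)$ and $g(\cdot,\mu)$ on $S$, such that $\int_0^T|f(Z_t,\mu)|dt+\sup_t|g(Z_t,\mu)|$ is dominated by an integrable random variable. The payoff is
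\[
J(\xi,\mu):=\E\Big[\int_0^Tf(Z_t,\mu)(1-\xi_t)\,dt+\int_{[0,T]}g(Z_t,\mu)\,d\xi_t\Big].
\]
It is affine in $\xi$ and depends on $\xi$ only through $\mu^\xi$.

An \emph{entropy} is a bounded Borel function $\cE:S\times[0,1]\to\R$ that is continuous and strictly concave in its last variable. Examples are $-y\log y$, $-(1-y)\log(1-y)$ and $y(1-y)$. For $\lambda\ge0$, set
\[
\cH(\xi):=\E\int_0^T\cE(Z_t,\xi_t)\,dt,\qquad J^\lambda(\xi,\mu):=J(\xi,\mu)+\lambda\cH(\xi).
\]

\begin{definition}
The \emph{exploitability} of $\xi\in\A$ is
$e^\lambda(\xi):=\sup_{\zeta\in\A}J^\lambda(\zeta,\mu^\xi)-J^\lambda(\xi,\mu^\xi)$.
We call $\xi$ a \emph{$\lambda$-equilibrium} if $e^\lambda(\xi)=0$.
\end{definition}

For the games and entropies of \cite{DDFX}, this is \cite[Definition 2.4]{DDFX}.

\begin{remark}
The framework also contains the following situations.
\begin{enumerate}
\item \emph{Local couplings.} The running reward may depend on the density $(dm_t/dp_t)(x)$.
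\item \emph{Common noise.} If the state equation is also driven by a common Brownian motion $B$, take $(X_t,B_{\cdot\wedge t})$ as the state. The flow then determines the conditional distribution of the survivors given $B$, and $f$ may depend on this distribution.
\item \emph{Heterogeneous players.} Let $h(t,x,u)$ be bounded, Borel and strictly increasing in $u$. Then $\cE(t,x,y)=\int_y^1h(t,x,u)du$ is an entropy, and $\cH(\xi)=\E\int_0^{\tau^\xi}h(Z_t,U)dt$. As in \cite[Appendix A]{DDFX}, the regularization can be read as a small private running reward, in the spirit of Harsanyi \cite{Harsanyi}.
\end{enumerate}
\end{remark}

\subsection{Record rules}
\begin{definition}\label{def:record}
A strategy $\xi\in\A$ is a \emph{record rule} if there is a Borel function $\ell:S\to[0,1]$, called an \emph{index}, such that almost surely
\begin{equation}\label{record}
\ell(Z_t)\le\xi_t\ \text{ for all }t\in[0,T],\qquad \ell(Z_t)=\xi_t\ \text{ for $d\xi$-a.e. }t\in[0,T].
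\end{equation}
\end{definition}

Lemma \ref{lem:record} shows that \eqref{record} implies \eqref{intro}. As an example, let $E=\R$ and let $F:\R\to[0,1]$ be continuous and nondecreasing. The strategy given by $\xi_t=F(\max_{s\le t}X_s)$ for $t<T$ is a record rule, with index $F(x)$ before time $T$ and $1$ at time $T$.

\section{Analysis of record rules}\label{sec:record}

\subsection{Preliminary results}
We endow $\A$ with the weak topology.

\begin{lemma}\label{lem:compact}
The set $\A$ is convex, compact and metrizable, and $\cH$ is strictly concave and upper semicontinuous on it. If $Y$ is a process with continuous paths and $\E\sup_t|Y_t|<\infty$, then $\xi\mapsto\E\int Y\,d\xi$ is continuous. In particular $\xi\mapsto\mu^\xi$ is continuous for $d$, and $J(\cdot,\mu)$ is continuous whenever $g(\cdot,\mu)$ is continuous.
\end{lemma}
\begin{proof}
An almost everywhere limit of elements of $\A$ has a version in $\A$, by right-continuity of $\F$. So $\A$ is a bounded, closed, convex subset of a separable Hilbert space. The functional $\cH$ is strictly concave and strongly continuous, hence weakly upper semicontinuous. If $Y$ and its time derivative are bounded, then $\int Yd\xi=Y_T-\int_0^T\dot Y_t\xi_tdt$, and continuity is clear. A general $Y$ is approximated by such processes in the norm $\E\sup_t|\cdot|$, by truncation and mollification. The running reward is handled by truncating $f$.
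\end{proof}

The \emph{potential} of a finite positive measure $\nu$ on $S$ is the family of measures
\[
\Pi_t\nu(A):=\int_{[0,t]\times E}\P_{s,x}(X_t\in A)\,\nu(ds,dx),\qquad t\in[0,T].
\]

\begin{lemma}\label{lem:markov}
\begin{enumerate}
\item Let $\zeta$ be bounded, adapted, nondecreasing and c\`adl\`ag with $\zeta_{0-}=0$. Let $F(s,\omega)$ be bounded and Borel, and depend on the path $\omega$ only through its restriction to $[s,T]$. Then
\begin{equation}\label{proj}
\E\int_{[0,T]}F(s,X)\,d\zeta_s=\int_S\E_{s,x}[F(s,X)]\,\mu^\zeta(ds,dx).
\end{equation}
In particular $\Pi_t\mu^\zeta(A)=\E[\one_A(X_t)\zeta_t]$, and $m^\xi_t=p_t-\Pi_t\mu^\xi$ for $\xi\in\A$.
\item If $\Pi_t\nu=\Pi_t\nu'$ for almost every $t$ and for $t=T$, then $\nu=\nu'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\sigma_u:=\inf\{s:\zeta_s>u\}$, with $\inf\emptyset=\infty$. The left side of \eqref{proj} equals $\int_0^\infty\E[F(\sigma_u,X);\sigma_u\le T]du$. Apply the strong Markov property at $\sigma_u$ and undo the change of variables.

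(2) For $\psi\in C_b(S)$ and $j\ge1$, let $\psi_j(s,x):=\E_{s,x}\int_s^Tje^{-j(r-s)}\psi(Z_r)dr$. The Markov property gives $\psi_j(s,x)=\E_{s,x}\int_s^Tj(\psi-\psi_j)(Z_r)dr$. Hence
\[
\la\psi_j,\nu\ra=\int_0^T\la j(\psi-\psi_j)(r,\cdot),\Pi_r\nu\ra\,dr=\la\psi_j,\nu'\ra .
\]
Since $\psi_j\to\psi\one_{\{s<T\}}$ boundedly, $\nu=\nu'$ on $[0,T)\times E$. The equality at $t=T$ then gives $\nu=\nu'$ on $\{T\}\times E$.
\end{proof}

The next lemma contains the property of record rules that we use repeatedly: from a time at which $\xi$ increases, its later values depend only on the later path.

\begin{lemma}\label{lem:record}
A record rule $\xi$ has an index $\ell$ such that $\{\ell>y\}$ is $\sigma$-compact for every $y\ge0$. For this index,
\[
M_{s,t}:=\sup_{s\le r\le t}\ell(Z_r)
\]
is a Borel function of $s$, $t$ and the path. Almost surely, $M_{s,t}\le M_{0,t}=\xi_t$ for all $s\le t$, and
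\begin{equation}\label{key}
M_{s,t}=\xi_t\ \text{ for all }t\in[s,T],\qquad\text{for $d\xi$-a.e. }s .
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell_0$ be any index. For each rational $k\in(0,1)$, choose a $\sigma$-compact set $K_k\subset\{\ell_0>k\}$ of the same $\mu^\xi$-measure, and put $\ell:=\sup_kk\one_{K_k}$. Then $\ell\le\ell_0$, with equality $\mu^\xi$-a.e., so $\ell$ is an index. Also $\{\ell>y\}=\bigcup_{k>y}K_k$. The set of $(s,t,\omega)$ such that the graph of $\omega$ over $[s,t]$ meets a given compact set is closed, so $M$ is Borel.

The bound $M_{s,t}\le\xi_t$ follows from \eqref{record}. Suppose that $\xi_{s-}\le y<\xi_t$. The set $\{r\in[s,t]:\xi_r>y\}$ has positive $d\xi$-measure, so it contains some $r$ with $\ell(Z_r)=\xi_r>y$. Therefore $M_{s,t}=\xi_t$ whenever $\xi_t>\xi_{s-}$. Taking $s=0$ gives $M_{0,t}=\xi_t$. Finally, if $\ell(Z_s)=\xi_s$ and $\xi_t=\xi_{s-}$, then again $M_{s,t}\ge\xi_s=\xi_t$. This proves \eqref{key}.
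\end{proof}

From now on, indices are chosen as in Lemma \ref{lem:record}.

\subsection{Existence, uniqueness and optimality}

\begin{theorem}\label{thm:record}
Under Assumption \ref{ass:X}, each $\mu\in\cQ$ is the exit law of exactly one record rule, denoted by $\xi[\mu]$. Moreover:
\begin{enumerate}
\item For $\mu,\mu'\in\cQ$ and $t\in[0,T]$,
\[
\E\big[(\xi[\mu]_t-\xi[\mu']_t)^+\big]\le(\mu-\mu')^+([0,t]\times E).
\]
\item If $\zeta\in\A$ has exit law $\mu$, then for every $t$ and every continuous convex $\Phi:[0,1]\to\R$,
\[
\E[\Phi(\xi[\mu]_t)\mid X_t]\le\E[\Phi(\zeta_t)\mid X_t]\quad\text{a.s.}
\]
\item For every entropy, $\xi[\mu]$ is the unique maximizer of $\cH$ on $\{\zeta\in\A:\mu^\zeta=\mu\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has five steps. The first three construct the rule. In them $j$ and $k$ denote rational numbers in $(0,1)$.

\smallskip\noindent
\emph{Step 1. Stopping a fraction $k$ of the players as early as possible.}
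We construct $\zeta^k\in\A$ and a $\sigma$-compact set $R_k\subset S$ such that
\begin{align}
&\nu_k:=\mu-k\mu^{\zeta^k}\ \text{ is a positive measure carried by }R_k,\label{a}\\
&\text{almost surely, for all $t$:}\quad Z_t\in R_k\ \Longrightarrow\ \zeta^k_t=1.\label{b}
\end{align}

Let $\mathsf t$ denote the time coordinate on $S$. The set $\{\zeta\in\A:k\mu^\zeta\le\mu\}$ is nonempty because $\mu\in\cQ$, and it is compact by Lemma \ref{lem:compact}. Let $\zeta^k$ minimize
$\la\mathsf t,\mu^\zeta\ra=\E\int_0^T(1-\zeta_t)dt$
on this set, and let $v$ be the minimum. For nonnegative $\psi\in C_b(S)$, put
\[
\Lambda(\zeta,\psi):=\la\mathsf t+\psi,\mu^\zeta\ra-k^{-1}\la\psi,\mu\ra .
\]
Then $v=\min_{\zeta\in\A}\sup_\psi\Lambda(\zeta,\psi)$. The function $\Lambda$ is affine in each variable and continuous on the compact convex set $\A$. By the minimax theorem \cite{Fan}, $v=\sup_\psi\min_\zeta\Lambda(\zeta,\psi)$. Choose $\psi_n\ge0$ with $\Lambda(\zeta,\psi_n)\ge v-2^{-n}$ for all $\zeta\in\A$. Since $\Lambda(\zeta^k,\psi_n)=v-k^{-1}\la\psi_n,\nu_k\ra\le v$, we obtain
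\begin{equation}\label{slack}
\la\psi_n,\nu_k\ra\le2^{-n},\qquad
\la\mathsf t+\psi_n,\mu^{\zeta^k}-\mu^\zeta\ra\le2^{-n}\quad\text{for all }\zeta\in\A .
\end{equation}
By the first inequality, $\psi_n\to0$ $\nu_k$-a.e. Let $R_k$ be a $\sigma$-compact subset of $\{\psi_n\to0\}$ that carries $\nu_k$. This gives \eqref{a}.

Suppose that \eqref{b} fails. By the optional section theorem \cite[IV.84]{DM}, there are a stopping time $\sigma$ and an event $B\in\mathcal F_\sigma$ of positive probability on which $\sigma\le T$, $Z_\sigma\in R_k$ and $\zeta^k_\sigma<1$. Shrinking $B$, we may assume that $\sup_n\psi_n(Z_\sigma)$ is bounded on $B$. Let $\zeta_t:=1$ on $B\cap\{t\ge\sigma\}$ and $\zeta_t:=\zeta^k_t$ otherwise. Then $\zeta\in\A$ and
$\la\psi_n,\mu^\zeta\ra\le\la\psi_n,\mu^{\zeta^k}\ra+\E[\one_B\psi_n(Z_\sigma)]$.
The second inequality in \eqref{slack} yields
\[
\E\Big[\one_B\int_\sigma^T(1-\zeta^k_t)\,dt\Big]\le2^{-n}+\E[\one_B\psi_n(Z_\sigma)]\longrightarrow0 .
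\]
The left side is positive, because $\zeta^k$ is right-continuous and, on $B$, $\zeta^k_\sigma<1$ and hence $\sigma<T$. This contradiction proves \eqref{b}.

\smallskip\noindent
\emph{Step 2. Comparing different values of $k$.}
Fix $t\in[0,T]$ and a bounded Borel function $\varphi\ge0$ on $E$, and set $c(k):=\la\varphi,\Pi_t\nu_k\ra$. Consider families of path events $A=(A_s)_{s\le t}$ that are jointly Borel, decrease in $s$, and are such that $A_s$ depends only on the path on $[s,t]$. For such a family define
\[
I(A):=\int_{[0,t]\times E}\E_{s,x}[\varphi(X_t);A_s]\,\mu(ds,dx).
\]
Writing $\mu=\nu_k+k\mu^{\zeta^k}$ and using \eqref{proj}, we get
\begin{equation}\label{dual}
I(A)\le c(k)+k\,\E\Big[\varphi(X_t)\int_{[0,t]}\one_{A_s}\,d\zeta^k_s\Big]\le c(k)+k\,\E[\varphi(X_t);A_0].
\end{equation}
Both inequalities are equalities for the family
\[
A^k_s:=\{Z_r\in R_k\text{ for some }r\in[s,t]\}.
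\]
For the first, $\nu_k$ is carried by $R_k$, and $\P_{s,x}(A^k_s)=1$ when $(s,x)\in R_k$ and $s\le t$. For the second, on $A^k_0$ choose $r\le t$ with $Z_r\in R_k$. By \eqref{b}, the measure $d\zeta^k$ gives mass one to $[0,r]$, and $A^k_s$ holds for all $s\le r$.

Put $\pi(k):=\E[\varphi(X_t);A^k_0]$. We have shown that $c(k)+k\pi(k)=I(A^k)\le c(j)+j\pi(k)$ for all $j$ and $k$. Hence
\begin{equation}\label{slope}
(j-k)\pi(j)\le c(k)-c(j)\le(j-k)\pi(k),\qquad k<j.
\end{equation}

Next take $\varphi=1$ and $k<j$. We have $I(A^k)+I(A^j)=I(A^k\cup A^j)+I(A^k\cap A^j)$. Apply \eqref{dual} to the union at level $k$ and to the intersection at level $j$. This gives
\[
k\P(A^k_0)+j\P(A^j_0)\le k\P(A^k_0\cup A^j_0)+j\P(A^k_0\cap A^j_0),
\]
that is, $(j-k)\P(A^j_0\setminus A^k_0)\le0$. Therefore
\begin{equation}\label{nested}
A^j_0\subset A^k_0\quad\text{a.s.},\qquad k<j .
\end{equation}

\smallskip\noindent
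\emph{Step 3. The record rule.}
Define $\ell:=\sup_kk\one_{R_k}$ and $Y_t:=\sup_{s\le t}\ell(Z_s)$. For fixed $t$, \eqref{nested} gives $\{Y_t>k\}\subset A^k_0\subset\{Y_t\ge k\}$ a.s. Since $\nu_k$ has mass $1-k$, we have $c(k)\to0$ as $k\uparrow1$. Summing \eqref{slope} over finer and finer partitions, we obtain
\begin{equation}\label{call}
\la\varphi,\Pi_t\nu_k\ra=\int_k^1\E[\varphi(X_t);Y_t>u]\,du=\E[\varphi(X_t)(Y_t-k)^+].
\end{equation}
Letting $k\downarrow0$ gives $\la\varphi,\Pi_t\mu\ra=\E[\varphi(X_t)Y_t]$. In particular $Y_T=1$ a.s.

Let $\xi_t:=Y_{t+}$ for $t<T$ and $\xi_T:=1$. Then $\xi\in\A$ and $\ell(Z_t)\le\xi_t$ for all $t$. Moreover $\xi_t=Y_t$ a.s. for $t=T$ and for all but countably many $t<T$. By \eqref{call} and Lemma \ref{lem:markov},
\[
\mu^\xi=\mu,\qquad \mu^{(\xi-k)^+}=\nu_k .
\]
On each path, the measures $d(\xi-k)^+$ and $\one_{\{\xi>k\}}d\xi$ have the same null sets: they differ at most by the size of an atom, positive for both, at the time when $\xi$ crosses $k$. Since $\nu_k$ is carried by $R_k$, almost surely and for $d\xi$-a.e. $t$ we have $Z_t\in R_k$ for every $k<\xi_t$. Thus $\ell(Z_t)\ge\xi_t$ for $d\xi$-a.e. $t$, and $\xi$ is a record rule with exit law $\mu$.

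\smallskip\noindent
\emph{Step 4. Uniqueness and Claim (1).}
Let $\xi,\xi'$ be any record rules, with exit laws $\mu,\mu'$ and with $M,M'$ as in Lemma \ref{lem:record}. Fix $t$ and put $h(s,x):=\one_{\{s\le t\}}\P_{s,x}(M_{s,t}>M'_{s,t})$. For $d\xi$-a.e. $s\le t$ we have $M_{s,t}=\xi_t$ and $M'_{s,t}\le\xi'_t$. By \eqref{proj},
\[
\la h,\mu\ra=\E\int_{[0,t]}\one_{\{M_{s,t}>M'_{s,t}\}}\,d\xi_s\ge\E[\xi_t;\xi_t>\xi'_t].
\]
For $d\xi'$-a.e. $s\le t$ we have $M'_{s,t}=\xi'_t$ and $M_{s,t}\le\xi_t$, so that $\la h,\mu'\ra\le\E[\xi'_t;\xi_t>\xi'_t]$. Subtracting and using $0\le h\le1$,
\[
\E[(\xi_t-\xi'_t)^+]\le\la h,\mu-\mu'\ra\le(\mu-\mu')^+([0,t]\times E).
\]
If $\mu=\mu'$, symmetry and right-continuity give $\xi=\xi'$.

\smallskip\noindent
\emph{Step 5. Claims (2) and (3).}
Let $\xi=\xi[\mu]$ and $\mu^\zeta=\mu$. Fix $t$, a level $y\in[0,1]$ and a bounded Borel $\varphi\ge0$. By \eqref{proj} and Lemma \ref{lem:record},
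\begin{align*}
\E[\varphi(X_t)\zeta_t;\xi_t>y]&\ge\E\int_{[0,t]}\varphi(X_t)\one_{\{M_{s,t}>y\}}\,d\zeta_s\\
&=\E\int_{[0,t]}\varphi(X_t)\one_{\{M_{s,t}>y\}}\,d\xi_s=\E[\varphi(X_t)\xi_t;\xi_t>y].
\end{align*}
Consequently
\[
\E[\varphi(X_t)(\zeta_t-y)^+]\ge\E[\varphi(X_t)(\zeta_t-y);\xi_t>y]\ge\E[\varphi(X_t)(\xi_t-y)^+].
\]
Also $\E[\zeta_t\mid X_t]=\E[\xi_t\mid X_t]$ by Lemma \ref{lem:markov}. Taking $y$ rational, we see that for $p_t$-a.e. $x$ the conditional law of $\xi_t$ given $X_t=x$ is smaller in convex order than that of $\zeta_t$. This is Claim (2). Applying it to $-\cE(t,x,\cdot)$ and integrating gives $\cH(\zeta)\le\cH(\xi)$. The maximizer is unique because $\cH$ is strictly concave and the constraint set is convex.
\end{proof}

\subsection{Equilibria at positive temperature}
If $\cE$ is Lipschitz in its last variable, we write $\cE'$ for its right derivative in that variable, and for the left derivative at $1$.

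\begin{theorem}\label{thm:positive}
Under Assumption \ref{ass:X}, the following statements hold.
\begin{enumerate}
\item For every game, every entropy, every $\lambda>0$ and every $\mu\in\cQ$, any maximizer of $J^\lambda(\cdot,\mu)$ is a record rule. In particular, let $\xi$ and $\xi'$ be equilibria of two games with the same state process, with arbitrary entropies and positive temperatures. Then
\begin{equation}\label{stab}
\E|\tau^\xi-\tau^{\xi'}|\le T\,\|\mu^\xi-\mu^{\xi'}\|_{TV}.
\end{equation}
\item Let $\cE$ be $K$-Lipschitz in its last variable, let $\mu\in\cQ$, and let $M$ be associated with $\xi[\mu]$. Define
\begin{equation}\label{G}
G(s,x):=-\E_{s,x}\int_s^T\cE'(Z_t,M_{s,t})\,dt .
\end{equation}
Then $G$ is Borel, $|G|\le KT$, and $\xi[\mu]$ is the unique maximizer of $\zeta\mapsto\la G,\mu^\zeta\ra+\cH(\zeta)$ on $\A$. If $\mu$ is the exit law of a $0$-equilibrium of the game $(f,g)$, then $\xi[\mu]$ is a $\lambda$-equilibrium of the game $(f,g+\lambda G)$ for every $\lambda>0$.
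\end{enumerate}
\end{theorem}
\begin{proof}
(1) Replacing $\xi$ by $\xi[\mu^\xi]$ leaves $J(\xi,\mu)$ unchanged. By Theorem \ref{thm:record}(3), it strictly increases $\cH$ unless $\xi=\xi[\mu^\xi]$. The estimate follows from Theorem \ref{thm:record}(1) and \eqref{tau}.

(2) Let $\xi=\xi[\mu]$ and $\zeta\in\A$. Since $\cE'$ is nonincreasing in its last variable and $M_{s,t}\le\xi_t$, Fubini's theorem and \eqref{proj} give
\[
\E\int_0^T\cE'(Z_t,\xi_t)\zeta_t\,dt=\E\int_{[0,T]}\int_s^T\cE'(Z_t,\xi_t)\,dt\,d\zeta_s\le-\la G,\mu^\zeta\ra .
\]
By \eqref{key}, equality holds for $\zeta=\xi$. Concavity now yields
\[
\cH(\zeta)-\cH(\xi)\le\E\int_0^T\cE'(Z_t,\xi_t)(\zeta_t-\xi_t)\,dt\le\la G,\mu-\mu^\zeta\ra .
\]
So $\xi$ is a maximizer, and it is unique by strict concavity. If $\mu$ is the exit law of a $0$-equilibrium, then $\xi$ also maximizes $J(\cdot,\mu)$. It therefore maximizes $\zeta\mapsto J(\zeta,\mu)+\lambda\la G,\mu^\zeta\ra+\lambda\cH(\zeta)$.
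\end{proof}

\begin{remark}
Estimate \eqref{stab} compares two strategies through the exit laws that they themselves generate. It is not a Lipschitz bound for the best-response map, for which see \cite[Lemma 2.5]{DDFX2}.
\end{remark}

\section{The zero-temperature limit}\label{sec:zero}

We begin by combining Theorem \ref{thm:record} with the Tikhonov argument.

\begin{lemma}\label{lem:select}
Fix a game, an entropy and $\mu^\star\in\cQ$, and let $\xi^\star:=\xi[\mu^\star]$. Let $\lambda_n>0$ tend to $0$, and let $\xi^n\in\A$ have exit law $\mu^n$. Suppose that
\[
e^{\lambda_n}(\xi^n)=o(\lambda_n),\qquad d(\mu^n,\mu^\star)\to0,\qquad J(\xi^\star,\mu^n)\ge J(\xi^n,\mu^n)\ \text{ for all }n.
\]
Then $\|\xi^n-\xi^\star\|_2\to0$.
\end{lemma}
\begin{proof}
Using $\xi^\star$ as a deviation, we find
\[
e^{\lambda_n}(\xi^n)\ge J^{\lambda_n}(\xi^\star,\mu^n)-J^{\lambda_n}(\xi^n,\mu^n)\ge\lambda_n\big(\cH(\xi^\star)-\cH(\xi^n)\big).
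\]
Thus $\liminf_n\cH(\xi^n)\ge\cH(\xi^\star)$. By Lemma \ref{lem:compact}, any weak limit point $\xi$ has exit law $\mu^\star$ and satisfies $\cH(\xi)\ge\cH(\xi^\star)$. Theorem \ref{thm:record}(3) gives $\xi=\xi^\star$, so $\xi^n\to\xi^\star$ weakly.

The midpoints $(\xi^n+\xi^\star)/2$ also converge weakly to $\xi^\star$. By upper semicontinuity of $\cH$, the nonnegative processes
\[
\cE\big(Z_t,\tfrac12(\xi^n_t+\xi^\star_t)\big)-\tfrac12\cE(Z_t,\xi^n_t)-\tfrac12\cE(Z_t,\xi^\star_t)
\]
tend to zero in $L^1(\Omega\times[0,T])$. Every subsequence has a further subsequence along which they tend to zero almost everywhere. Along it $\xi^n_t\to\xi^\star_t$ almost everywhere, by continuity and strict concavity of $\cE(Z_t,\cdot)$. Bounded convergence completes the proof.
\end{proof}

\subsection{The limit under the Lasry--Lions condition}

\begin{assumption}[Monotonicity]\label{ass:mon}
The following hold.
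\begin{enumerate}
\item For each $\mu\in\cQ$, the function $g(\cdot,\mu)$ is continuous on $S$. For all $\xi,\zeta\in\A$, with $\mu_\theta:=(1-\theta)\mu^\xi+\theta\mu^\zeta$, the map $\theta\mapsto J(\zeta,\mu_\theta)-J(\xi,\mu_\theta)$ is continuous at $\theta=0$.
\item For all $\xi,\zeta\in\A$,
\begin{equation}\label{LL}
J(\xi,\mu^\xi)-J(\zeta,\mu^\xi)\le J(\xi,\mu^\zeta)-J(\zeta,\mu^\zeta).
\end{equation}
\end{enumerate}
\end{assumption}

The game is \emph{strictly monotone} if \eqref{LL} is strict whenever $\mu^\xi\ne\mu^\zeta$. If $\xi$ and $\zeta$ are $0$-equilibria, the left side of \eqref{LL} is nonnegative and the right side is nonpositive, so both vanish. Hence all $0$-equilibria of a strictly monotone game have the same exit law. This is also true under \cite[Assumption 3.7]{DDFX}, where the equilibrium itself is unique.

\begin{theorem}\label{thm:monotone}
Let Assumptions \ref{ass:X} and \ref{ass:mon} hold. For every entropy and every $\lambda\ge0$ there is a $\lambda$-equilibrium, and it is unique if $\lambda>0$.

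Suppose in addition that all $0$-equilibria have the same exit law $\mu^\star$, and let $\ell^\star$ be an index of $\xi^\star:=\xi[\mu^\star]$. Then $\xi^\star$ is a $0$-equilibrium and, for every entropy, the $\lambda$-equilibria $\xi^\lambda$ satisfy
\[
\lim_{\lambda\downarrow0}\ \E\int_0^T\Big|\xi^\lambda_t-\sup_{s\le t}\ell^\star(s,X_s)\Big|^2dt=0 .
\]
More generally, $\|\xi^n-\xi^\star\|_2\to0$ whenever $0<\lambda_n\to0$ and $e^{\lambda_n}(\xi^n)=o(\lambda_n)$.
\end{theorem}

\begin{proof}
Steps 1 and 2 are Minty's classical argument \cite{Minty}.

\smallskip\noindent
\emph{Step 1.} Inequality \eqref{LL} remains valid with $J^\lambda$ in place of $J$. Hence
\begin{equation}\label{minty}
J^\lambda(\xi,\mu^\zeta)-J^\lambda(\zeta,\mu^\zeta)\ge-e^\lambda(\xi),\qquad\xi,\zeta\in\A .
\end{equation}
Conversely, fix $\xi$ and suppose that the left side of \eqref{minty} is nonnegative for every $\zeta$. Replace $\zeta$ by $(1-\theta)\xi+\theta\zeta$ with $\theta\in(0,1)$. By concavity, $J^\lambda(\xi,\mu_\theta)\ge J^\lambda(\zeta,\mu_\theta)$. Letting $\theta\downarrow0$ shows that $\xi$ is a $\lambda$-equilibrium.

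\smallskip\noindent
\emph{Step 2.} By Step 1, the set of $\lambda$-equilibria is the intersection of the compact sets $C_\zeta:=\{\xi:J^\lambda(\xi,\mu^\zeta)\ge J^\lambda(\zeta,\mu^\zeta)\}$. Given $\zeta^1,\dots,\zeta^n$, let $a_{ij}:=J^\lambda(\zeta^j,\mu^{\zeta^i})-J^\lambda(\zeta^i,\mu^{\zeta^i})$. By \eqref{LL}, $a_{ij}+a_{ji}\ge0$. The minimax theorem for matrices then gives a probability vector $\alpha$ with $\sum_ja_{ij}\alpha_j\ge0$ for all $i$. By concavity, $\sum_j\alpha_j\zeta^j$ belongs to every $C_{\zeta^i}$. So equilibria exist by the finite intersection property. If $\lambda>0$, best responses are unique, and two distinct equilibria would violate \eqref{LL} for $J^\lambda$.

\smallskip\noindent
\emph{Step 3.} The strategy $\xi^\star$ has the same exit law as a $0$-equilibrium, so it is one. Let $e^{\lambda_n}(\xi^n)=o(\lambda_n)$, and let $\xi$ be a weak limit point of $(\xi^n)$. Pass to the limit in \eqref{minty} for fixed $\zeta$, using Lemma \ref{lem:compact} and the boundedness of $\cH$. We get $J(\xi,\mu^\zeta)\ge J(\zeta,\mu^\zeta)$, so $\xi$ is a $0$-equilibrium by Step 1. Hence $\mu^{\xi^n}\to\mu^\star$. Finally, \eqref{minty} with $\lambda=0$, $\xi=\xi^\star$ and $\zeta=\xi^n$ gives $J(\xi^\star,\mu^{\xi^n})\ge J(\xi^n,\mu^{\xi^n})$. Lemma \ref{lem:select} applies.
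\end{proof}

\subsection{The limit near a stable flow}
Global monotonicity can be replaced by the local form of evolutionary stability \cite{MS}: the equilibrium strategy does better against any nearby population than that population does against itself.

\begin{assumption}[Local stability]\label{ass:local}
The map $(\xi,\zeta)\mapsto J(\xi,\mu^\zeta)$ is continuous on $\A\times\A$. Moreover, $\mu^\star\in\cQ$ and $r>0$ are such that, with $\xi^\star:=\xi[\mu^\star]$,
\[
J(\xi^\star,\mu^\xi)>J(\xi,\mu^\xi)\qquad\text{whenever }0<d(\mu^\xi,\mu^\star)\le r .
\]
\end{assumption}

The continuity requirement holds under \cite[Assumption 2.1]{DDFX}. Indeed, let $\zeta^n\to\zeta$ weakly. By Lemma \ref{lem:compact}, the exit laws converge together with their $p$-th moments, where $p$ is the growth exponent of \cite{DDFX}. The same is true of the flows at each $t\in(0,T)$ with $\mu^\zeta(\{t\}\times E)=0$, because $\zeta^n_t$ lies between its averages over $(t-h,t)$ and $(t,t+h)$. Then $J(\cdot,\mu^{\zeta^n})\to J(\cdot,\mu^\zeta)$ uniformly on $\A$, as in the proof of \cite[Lemma 3.5]{DDFX}.

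\begin{theorem}\label{thm:local}
Let Assumptions \ref{ass:X} and \ref{ass:local} hold, and fix any entropy. For all sufficiently small $\lambda>0$ there is a $\lambda$-equilibrium in $\A_r:=\{\xi\in\A:d(\mu^\xi,\mu^\star)\le r\}$. Every family $\xi^\lambda\in\A_r$ with $e^\lambda(\xi^\lambda)=o(\lambda)$ converges strongly to $\xi[\mu^\star]$ as $\lambda\downarrow0$.
\end{theorem}
\begin{proof}
The set $\A_r$ is convex and compact. On it, $\Delta(\xi):=J(\xi^\star,\mu^\xi)-J(\xi,\mu^\xi)$ is continuous and nonnegative, and it vanishes only if $\mu^\xi=\mu^\star$. Hence, for a sequence in $\A_r$, $\Delta(\xi^n)\to0$ implies $\mu^{\xi^n}\to\mu^\star$.

For $\lambda>0$, consider the map sending $\zeta\in\A_r$ to the unique maximizer of $J^\lambda(\cdot,\mu^\zeta)$ on $\A_r$. It has a closed graph, by continuity of $J$ and upper semicontinuity of $\cH$. By the Schauder--Tychonoff theorem it has a fixed point $\hat\xi^\lambda$. Comparison with $\xi^\star$ gives $\Delta(\hat\xi^\lambda)\le2\lambda\sup|\cH|$. So $d(\mu^{\hat\xi^\lambda},\mu^\star)<r$ for small $\lambda$. For such $\lambda$ and any $\zeta\in\A$, the strategy $(1-\theta)\hat\xi^\lambda+\theta\zeta$ lies in $\A_r$ when $\theta$ is small. By concavity, $\hat\xi^\lambda$ is then optimal in all of $\A$, so it is a $\lambda$-equilibrium.

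For a family as in the statement, $\Delta(\xi^\lambda)\le e^\lambda(\xi^\lambda)+2\lambda\sup|\cH|\to0$. Thus the exit laws converge to $\mu^\star$, and Lemma \ref{lem:select} applies.
\end{proof}

\subsection{Strong limits in arbitrary games}
We now drop all conditions on the interaction and impose one on the state instead.

\begin{assumption}[Time reversal]\label{ass:rev}
For each $t\in(0,T)$, let $\mathbb G^t$ be the usual augmentation of the filtration generated by $(X_{t-r})_{r\in[0,t]}$. Every $\mathbb G^t$-stopping time with values in $[0,t]$ is predictable.
\end{assumption}

\begin{remark}
Assumption \ref{ass:rev} holds if $dX_t=b(t,X_t)dt+\sigma dW_t$ in $\R^d$, where $b$ is Lipschitz in $x$ with linear growth and $\sigma$ is a constant invertible matrix. Indeed, the assumption is invariant under equivalent changes of measure, so by Girsanov's theorem we may take $b=0$. For $r'<t$, the variable $X_{t-r'}$ has a positive density, and Lebesgue measure is reversible for $X$. So the law of $(X_{t-u})_{u\le r'}$ is equivalent to that of a Brownian motion with covariance $\sigma\sigma^\top$ and a nondegenerate Gaussian initial law. Stopping times of a Brownian filtration are predictable. Hence, for a $\mathbb G^t$-stopping time $\rho\le t$, each $\rho\wedge r$ with $r<t$ is predictable, and so is their increasing limit $\rho$.
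\end{remark}

\begin{theorem}\label{thm:closed}
Under Assumptions \ref{ass:X} and \ref{ass:rev}, the set of record rules is strongly closed. Consequently, in any game, if $\xi^n$ is a $\lambda_n$-equilibrium for some $\lambda_n>0$ and some entropy $\cE_n$, and $\xi^n\to\xi$ strongly, then $\xi=\xi[\mu^\xi]$.
\end{theorem}

Thus the entropy can influence a strong limit only through its flow.

\begin{proof}
By Theorem \ref{thm:positive}(1), it suffices to prove the first statement. Let record rules $\xi^n$ converge strongly to $\xi\in\A$. Set $\mu:=\mu^\xi$, $\zeta:=\xi[\mu]$ and $N:=\xi-\zeta$, with $N_s:=0$ for $s<0$. After passing to a subsequence, there is a set $D\subset(0,T)$ of full measure such that $\xi^n_s\to\xi_s$ a.s. and $\mu(\{s\}\times E)=0$ for each $s\in D$. Let $D_0$ be a countable dense subset of $D$, and fix $t\in D$.

\smallskip\noindent
\emph{Step 1. We show that $\E N_{t-\rho}=0$ for every $\mathbb G^t$-stopping time $\rho\le t$.}
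Since $\xi$ and $\zeta$ have the same exit law, Lemma \ref{lem:markov} and the Markov property give
\begin{equation}\label{rev}
\E[N_s\mid X_u,\ s\le u\le t]=0,\qquad s\in[0,t].
\end{equation}
Let $\rho^{(m)}:=2^{-m}(\lfloor2^m\rho\rfloor+1)$. For $r\le t$, the event $\{\rho^{(m)}=r\}$ belongs to $\sigma(X_u:t-r\le u\le t)$ up to a null set. So $\E N_{t-\rho^{(m)}}=0$ by \eqref{rev}. Since $\rho^{(m)}>\rho$ and $\rho^{(m)}\to\rho$, we obtain $\E N_{(t-\rho)-}=0$.

By Assumption \ref{ass:rev}, there are stopping times $\rho_j\uparrow\rho$ with $\rho_j<\rho$ on $\{\rho>0\}$. The previous identity applies to each $\rho_j$. On $\{\rho>0\}$, right-continuity gives $N_{(t-\rho_j)-}\to N_{t-\rho}$. On $\{\rho=0\}$, we use that $N_{t-}=N_t$ a.s., because $\mu(\{t\}\times E)=0$. The claim follows.

\smallskip\noindent
\emph{Step 2.} Let $M^n$ be associated with $\xi^n$, and put $\bar M_s:=\limsup_nM^n_{s,t}$. This is nonincreasing in $s$ and depends only on the path on $[s,t]$. From $\xi^n_t=M^n_{0,t}=\xi^n_s\vee M^n_{s,t}$ we get, almost surely,
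\begin{equation}\label{maxrel}
\xi_t=\bar M_0,\qquad \xi_t=\xi_s\vee\bar M_s\quad\text{for all }s\in D_0\cap(0,t).
\end{equation}
Fix $y\in(0,1)$. Let $A:=\{\bar M_0>y\}$ and $\gamma:=\sup\{s\le t:\bar M_s>y\}$, with $\gamma:=0$ on $A^c$. The event $\{\gamma>s\}$ depends only on the path on $[s,t]$, so $t-\gamma$ is a $\mathbb G^t$-stopping time. By Step 1 and by \eqref{rev} at $s=0$,
\[
\E[N_\gamma;A]=\E N_\gamma-\E[N_0;A^c]=0 .
\]
On $A$, \eqref{maxrel} gives $\xi_s=\xi_t$ for all $s\in D_0\cap(\gamma,t)$, and hence $\xi_\gamma=\xi_t$. Therefore
\[
\E(\xi_t-y)^+=\E[\xi_\gamma-y;A]=\E[\zeta_\gamma-y;A]\le\E(\zeta_t-y)^+ .
\]
Integrating over $y$ and over $t\in D$ yields $\|\xi\|_2\le\|\zeta\|_2$. Theorem \ref{thm:record}(3), applied to the entropy $-y^2$, gives $\xi=\zeta$.
\end{proof}

\subsection{Two examples}

\begin{example}[The limit is not memoryless]\label{ex:rate}
Let $X$ be a Brownian motion in $\R^d$, and let $c:S\to(0,\infty)$ be bounded and continuous. Consider the strategy that stops at rate $c$,
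\[
\xi^c_t:=1-\exp\Big(-\int_0^tc(Z_s)\,ds\Big),\qquad t<T,
\]
with flow $m^c$ and exit law $\mu^c$. Take $g=0$ and
\[
f(t,x,\mu):=-\int_{\R^d}e^{-|x-z|^2}(m_t-m^c_t)(dz),
\]
where $m$ is the flow associated with $\mu$. The Gaussian kernel is strictly positive definite, so Assumption \ref{ass:mon} holds and the game is strictly monotone. Every strategy is a best response to $\mu^c$. The $0$-equilibria are therefore exactly the strategies with exit law $\mu^c$. By Theorem \ref{thm:monotone}, every entropy selects $\xi[\mu^c]$.

We claim that $\xi[\mu^c]\ne\xi^c$ unless $c$ is independent of $x$. Suppose that $\xi^c$ is a record rule. Since $d\xi^c$ has a positive density on $[0,T)$, \eqref{record} shows that $\int_0^tc(Z_s)ds$ is a function of $X_t$ for almost every $t$. This integral is a continuous functional of the path, and the Brownian bridge has full support. So, for almost all endpoints, the integral is the same along all continuous paths with those endpoints. Consider paths that stay at a point $z$ except near the times $0$ and $t$. It follows that $\int_0^tc(s,z)ds$ does not depend on $z$, which proves the claim.
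\end{example}

\begin{example}[Uniqueness of the flow cannot be dropped]\label{ex:sharp}
Let $T=1$, and let $X$ be constant in time, equal to $0$ or $1$ with probability $1/2$ each. Take $g=0$ and
\[
f(t,x,\mu):=x\big(t-\tfrac12\big)+\tfrac14(3-t)-m_t(E).
\]
The right side of \eqref{LL} exceeds the left side by $\int_0^1(m^\xi_t(E)-m^\zeta_t(E))^2dt$, and Assumption \ref{ass:mon} holds. For $a\in[0,\frac12]$ and $t<1$, let $\zeta^a_t:=a$ on $\{X=1\}$ and $\zeta^a_t:=\frac12(1+t)-a$ on $\{X=0\}$. The surviving mass is then $\frac14(3-t)$. Against this population, players at $0$ are indifferent, while players at $1$ optimally stop at time $0$ or at time $1$ and at no other time. So each $\zeta^a$ is a $0$-equilibrium. Any other $0$-equilibrium has the same surviving mass, hence the same rewards, and therefore the same exit law as some $\zeta^a$.

As in Step 3 of the proof of Theorem \ref{thm:monotone} and the first display in the proof of Lemma \ref{lem:select}, every weak limit point $\xi$ of the $\lambda$-equilibria is a $0$-equilibrium with $\cH(\xi)\ge\cH(\zeta^a)$ for all $a$. Let $\cE$ depend only on its last variable. By Jensen's inequality, $\xi=\zeta^a$ for the value of $a$ that maximizes
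\[
\cE(a)+\int_0^1\cE\big(\tfrac12(1+t)-a\big)\,dt .
\]
For $\cE(y)=y-y^2$, the first-order condition is $a=\frac34-a$, so $a=\frac38$. For $\cE(y)=y-y^3$, it is $a^2=(\frac34-a)^2+\frac1{48}$, so $a=\frac7{18}$. The two entropies select different flows.
\end{example}

\section{Fictitious play at small temperature}\label{sec:FP}

Theorem \ref{thm:monotone} applies to the output of any algorithm whose exploitability is small compared with its temperature. We check this for \cite[Algorithm 1]{DDFX}, allowing inexact best responses. Fix $\lambda>0$, a tolerance $\delta\ge0$ and $\bar\xi^0\in\A$. For $k\ge0$, choose $\xi^{k+1}\in\A$ and update the average so that
\begin{equation}\label{FP}
J^\lambda(\xi^{k+1},\mu^{\bar\xi^k})\ge\max_{\zeta\in\A}J^\lambda(\zeta,\mu^{\bar\xi^k})-\delta,\qquad
\bar\xi^{k+1}:=\frac{k\,\bar\xi^k+\xi^{k+1}}{k+1}.
\end{equation}

\begin{assumption}\label{ass:lip}
For some $\kappa>0$, the function $y\mapsto\cE(t,x,y)+\kappa y^2/2$ is concave for all $(t,x)\in S$. For some $L>0$ and all $\xi,\xi',\zeta,\zeta'\in\A$,
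\[
\big|J(\zeta,\mu^{\xi'})-J(\zeta',\mu^{\xi'})-J(\zeta,\mu^\xi)+J(\zeta',\mu^\xi)\big|\le L\|\xi-\xi'\|_2\,\|\zeta-\zeta'\|_2 .
\]
\end{assumption}

The second condition holds, for instance, when $g$ does not depend on the population and $f$ is uniformly Lipschitz either in $m_t$ for the total variation norm or in the density $(dm_t/dp_t)(x)$.

\begin{theorem}\label{thm:FP}
Let Assumptions \ref{ass:X}, \ref{ass:mon} and \ref{ass:lip} hold, and suppose that all $0$-equilibria have the same exit law $\mu^\star$. Let $\hat\xi^n$ be the average obtained after $n$ steps of \eqref{FP} with $\lambda=n^{-1/3}$ and $\delta=n^{-2}$, from any initialization. Then $\|\hat\xi^n-\xi[\mu^\star]\|_2\to0$.
\end{theorem}

\begin{proof}
We use the exploitability as a Lyapunov function, as in \cite{DDFX,DDFX2,DLT}. Fix $k$ and write $\xi=\bar\xi^k$, $\xi'=\bar\xi^{k+1}$, $\zeta=\xi^{k+1}$ and $\alpha=1/(k+1)$. Let $\eta$ and $\eta'$ be the exact best responses to $\mu^\xi$ and $\mu^{\xi'}$. Put $V:=J^\lambda(\eta,\mu^\xi)$, and let $\Psi:=J(\cdot,\mu^{\xi'})-J(\cdot,\mu^\xi)$, which is affine. Then
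\[
e^\lambda(\xi')=J^\lambda(\eta',\mu^\xi)-J^\lambda(\xi',\mu^\xi)+\big[\Psi(\eta')-\Psi(\zeta)\big]+\big[\Psi(\zeta)-\Psi(\xi')\big].
\]
The last bracket equals $\frac{1-\alpha}{\alpha}[\Psi(\xi')-\Psi(\xi)]$, which is nonpositive by \eqref{LL}. Concavity gives $J^\lambda(\xi',\mu^\xi)\ge V-(1-\alpha)e^\lambda(\xi)-\alpha\delta$. Strong concavity gives
\[
J^\lambda(\eta',\mu^\xi)\le V-\tfrac{\lambda\kappa}2\|\eta'-\eta\|_2^2,\qquad\tfrac{\lambda\kappa}2\|\zeta-\eta\|_2^2\le\delta .
\]
Since $\|\xi'-\xi\|_2\le\alpha\sqrt T$, Young's inequality yields
\[
\Psi(\eta')-\Psi(\zeta)\le L\alpha\sqrt T\big(\|\eta'-\eta\|_2+\|\zeta-\eta\|_2\big)\le\tfrac{\lambda\kappa}2\|\eta'-\eta\|_2^2+\delta+\frac{L^2T\alpha^2}{\lambda\kappa}.
\]
Altogether, $e^\lambda(\xi')\le(1-\alpha)e^\lambda(\xi)+2\delta+L^2T\alpha^2/(\lambda\kappa)$. Multiplying by $k+1$ and summing over $k<n$, we obtain
\[
e^\lambda(\bar\xi^n)\le(n+1)\delta+\frac{L^2T(1+\log n)}{\kappa\lambda n}.
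\]
For $\lambda=n^{-1/3}$ and $\delta=n^{-2}$ the right side is $o(\lambda)$, and Theorem \ref{thm:monotone} applies.
\end{proof}

\appendix
\section{Connection between record rules and a forward obstacle problem}\label{app}

The joint law of $X_t$ and $\xi[\mu]_t$ is determined by the measures
\[
w^y_t(A):=\E\big[\one_A(X_t)(\xi[\mu]_t-y)^+\big],\qquad y\in[0,1].
\]
They can be characterized in terms of the flow alone. When $X$ is a diffusion with generator $\mathcal L$, the potential of $\nu$ solves $(\partial_t-\mathcal L^*)w=\nu\ge0$ in the sense of distributions. The next result therefore says that $w^y$ is the smallest supersolution, among potentials, of
\[
\min\big\{(\partial_t-\mathcal L^*)w,\ w-(1-y)p+m\big\}=0 .
\]

\begin{theorem}\label{thm:obstacle}
Let Assumption \ref{ass:X} hold, let $\mu\in\cQ$ have flow $m$, and let $y\in[0,1]$. Then $w^y$ is the smallest potential $(\Pi_t\nu)_t$ of a finite positive measure $\nu$ on $S$ such that
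\begin{equation}\label{obst}
\Pi_t\nu\ge(1-y)p_t-m_t\qquad\text{for all }t\in[0,T].
\end{equation}
\end{theorem}
\begin{proof}
Let $\xi=\xi[\mu]$ have index $\ell$. By Lemma \ref{lem:markov}, $w^y$ is the potential of $\mu^{(\xi-y)^+}$. It satisfies \eqref{obst} because $(\xi_t-y)^+\ge\xi_t-y$.

Let $\nu$ satisfy \eqref{obst}, and put $\bar\nu:=\nu+y\,\delta_0\otimes p_0$. Then $\Pi_r\mu\le\Pi_r\bar\nu$ for all $r$. Fix $t$ and a bounded Borel $\varphi\ge0$. By Fubini's theorem,
\begin{equation}\label{bal}
\la h,\mu\ra\le\la h,\bar\nu\ra
\end{equation}
for every function $h(s,x)=\one_{\{s\le t\}}\E_{s,x}[q_0(X_t)+\int_s^tq(Z_r)dr]$ with bounded Borel $q_0,q\ge0$. For $R\subset S$ open or $\sigma$-compact, let
\[
h_R(s,x):=\one_{\{s\le t\}}\E_{s,x}\big[\varphi(X_t);\ Z_r\in R\text{ for some }r\in[s,t]\big].
\]
If $R$ is open, $h_R$ is the increasing limit, as $j\to\infty$, of
\[
\one_{\{s\le t\}}\E_{s,x}\Big[\varphi(X_t)\Big(1-\one_{R^c}(Z_t)e^{-j\int_s^t\one_R(Z_u)du}\Big)\Big].
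\]
By the Markov property these functions are of the above form, with
\[
q_0(x)=\varphi(x)\one_R(t,x),\qquad q(r,x)=j\one_R(r,x)\,\E_{r,x}\Big[\varphi(X_t)\one_{R^c}(Z_t)e^{-j\int_r^t\one_R(Z_u)du}\Big].
\]
So \eqref{bal} holds for $h_R$ when $R$ is open. It extends to compact sets by taking shrinking neighborhoods, since the paths are continuous, and then to $\sigma$-compact sets by monotone convergence.

Take $R=\{\ell>y\}$. By \eqref{proj} and Lemma \ref{lem:record},
\[
\la h_R,\mu\ra=\E[\varphi(X_t)\xi_t;\xi_t>y],\qquad\la h_R,\delta_0\otimes p_0\ra=\E[\varphi(X_t);\xi_t>y].
\]
Also $\la h_R,\nu\ra\le\la\varphi,\Pi_t\nu\ra$. Hence \eqref{bal} gives $\la\varphi,w^y_t\ra\le\la\varphi,\Pi_t\nu\ra$.
\end{proof}

\end{document}
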